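# Globally Optimal Adaptive Incentive Design for Markov Decision Processes with Unknown Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader offers side payments to a follower who solves an entropy-regularized Markov decision process (MDP) with a reward the leader does not know. The guarantee of Ma et al. (2025) for this problem is a squared gradient norm of $\varepsilon$ after $O(\varepsilon^{-2})$ rounds of interaction. We show that the leader can instead learn a *globally* $\varepsilon$-optimal payment from $\tilde O(L\tau/\varepsilon^2+1/\varepsilon)$ trajectories, up to a polynomial in the size and horizon of the MDP. Here $\tau$ is the follower's temperature and $L$ is the Lipschitz constant of the payment cost. No coverage assumption is needed, and up to logarithms the bound improves as the follower becomes more rational. For the original stationarity criterion, $\tilde O(L/(\tau\varepsilon))$ trajectories suffice, in a number of rounds that does not depend on $\varepsilon$. We prove that both rates are optimal. Finally, for small $\varepsilon$, we determine the minimax sample complexity jointly in the numbers of states and actions, the horizon, $L$ and $\tau$, up to logarithms.

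## 1 Introduction

In incentive design, a leader pays a self-interested follower to change the follower's behavior. When the follower plans in an MDP, the payments modify the follower's reward, and the leader weighs the resulting behavior against their cost. The follower's own reward is usually private, so the leader must learn from observed trajectories.

Ma et al. (2025) study this problem when the leader knows the dynamics and the follower's temperature. Their Theorem 2 states that stochastic gradient ascent reaches squared gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, each with a new payment and new trajectories. They also show that the objective is not concave, so a stationary payment need not be optimal. This raises a question: *how many trajectories does the leader need to find the best payment?*

Low temperatures appear to be the hard case. The objective becomes steep, and informative actions become exponentially rare. States too rare ever to be observed can also determine the follower's choices elsewhere. We show that these effects cost only logarithmic factors in $1/\tau$.

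**Related work** Most guarantees in bi-level reinforcement learning concern stationarity. Thoma et al. (2024) need $O(\varepsilon^{-2})$ outer iterations, and Zeng et al. (2026) need $\tilde O(\varepsilon^{-3})$ samples. Saxena et al. (2026) and Gaur et al. (2026) reduce this to $\tilde O(\varepsilon^{-2})$ samples. These results cover more general models than ours. A generic stochastic gradient method cannot beat $\varepsilon^{-3/2}$ in high dimension, even with variance reduction (Arjevani et al., 2023). Kusaka et al. (2026) estimate gradients through inverse reinforcement learning. Schlaginhaufen & Kamgarpour (2026) give fast rates for learning a reward from a fixed expert.

Global guarantees are known when the leader commits to a policy, rather than a payment, in an unknown environment. The regret bounds of Chen et al. (2023) contain terms exponential in $1/\tau$. Zhang (2026) obtains polynomial dependence on $1/\tau$ for a myopic follower with a fixed number of actions. Searching over added rewards to elicit an exact best responder's preferences appears in Zhang et al. (2009), Amin et al. (2017) and Scheid et al. (2024).

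We borrow several tools:

- Inversion of choice probabilities is due to Hotz & Miller (1993); see also Cao et al. (2021).
- For exploration we use barycentric spanners (Awerbuch & Kleinberg, 2004), reachability thresholds (Jin et al., 2020) and the logarithmic design of Li et al. (2023).
- Our analysis uses the convex hull property of value functions (Dadashi et al., 2019), total variance bounds (Azar et al., 2013) and the averaging argument of Auer et al. (2002).
- Proposition 1(b) is in the spirit of generalized self-concordance (Bach, 2010).

**Our contributions** Let the MDP have $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, and put $\lambda=\min\{L\tau,H^2\}$.

1. We find a globally $\varepsilon$-optimal payment from $\tilde O(\mathrm{poly}(S,A,H)(\lambda/\varepsilon^2+1/\varepsilon))$ trajectories, at every temperature (Theorem 1).
2. We sharpen the leading term to $\tilde O(SAH\lambda/\varepsilon^2)$, at the price of a $1/\varepsilon$ term that grows like $1/\tau$ (Theorem 2).
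3. We reduce the cost of stationarity from $\varepsilon^{-2}$ to $\tilde O(\varepsilon^{-1})$ trajectories, with polynomial computation. The number of payments tried does not depend on $\varepsilon$ (Corollary 2).
4. We prove lower bounds matching these three rates. They also show that the advantages of Theorems 1 and 2 cannot be combined (Theorems 3 and 4).

## 2 Preliminaries and Problem Formulation

**Notations** Functions of state-action pairs $z=(s,a)$ are vectors in $\mathbf R^d$, where $d=SA$ and $A\ge2$. Their products and logarithms are entrywise. The symbol $\mathrm{poly}$ denotes a fixed polynomial in $S,A,H$, and $\tilde O$ hides logarithms.

The MDP has transition kernel $P$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. An *episode* is a trajectory from $\mu$ that stops after each step with probability $1-\gamma$. Its length $T$ has mean $H$.

For a policy $\pi$, the *occupancy* $m(z)$ is the expected number of visits to $z$ in an episode. Write $m(s)=\sum_a m(s,a)$ and $\|f\|_m=\sum_z m(z)|f(z)|$. Let $p(s)$ be the largest probability, over all history-dependent policies, that an episode visits $s$. A deterministic stationary policy attains it, and every policy has $m(s)\le Hp(s)$.

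Let $V^\pi f$ and $Q^\pi f$ be the unregularized value functions of a reward $f$, and let $\Gamma^\pi f=Q^\pi f-V^\pi f$ be its advantage. Write $f\equiv f'$ if $f-f'=\gamma P\phi-\phi$ for some function $\phi$ of the state. The operator $\Gamma^\pi$ is linear and agrees on equivalent rewards. It satisfies $\Gamma^\pi f\equiv f$ and $\|\Gamma^\pi f\|_\infty\le2H\|f\|_\infty$.

**The follower (P2)'s response** For $\theta\in\mathbf R^d$, the soft value $U_\theta$ and the soft-optimal policy $\pi_\theta$ at unit temperature are given by

$$U_\theta(s)=\log\sum_a e^{(\theta+\gamma PU_\theta)(s,a)},\qquad \log\pi_\theta=\theta+\gamma PU_\theta-U_\theta .$$

By uniqueness of $U_\theta$, equivalent rewards give the same policy. Moreover,

$$\log\pi_\theta\equiv\theta,\qquad \pi_{\log\pi}=\pi\ \text{ for }\pi>0,\qquad D\log\pi_\theta[\zeta]=\Gamma^{\pi_\theta}\zeta. \tag{1}$$

The last identity holds because $DU_\theta[\zeta]=V^{\pi_\theta}\zeta$; compare Proposition 2 of Ma et al. (2025).

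P2 has reward $\bar R_2$ with $\|\bar R_2\|_\infty\le R$. Put $\vartheta=\bar R_2/\tau$ and $B=R/\tau$. Given a side payment $x\in\mathbf R^d_+$, P2 plays $\pi_{\vartheta+x/\tau}$. Constants are equivalent to zero, so for any $y\in\mathbf R^d$ the payment $\tau(y-\min_z y(z))$ induces $\pi_{\vartheta+y}$. We call this *posting* $y$.

**The leader (P1)'s objective** P1 has reward $R_1\in[0,1]^d$ and cost $h\ge0$. The gradient of $h$ is Lipschitz continuous and satisfies $\|\nabla h\|_1\le L$, where $L>0$. Define

$$F(\theta)=\mathbb E_{s\sim\mu}V^{\pi_\theta}R_1(s),\qquad J(x)=F(\vartheta+x/\tau)-h(x),\qquad J^\star=\sup_{x\ge0}J(x).$$

**Problem 1.** *P1 knows $P,\mu,\gamma,\tau,R_1,h$ and the bound $R$, but not $\bar R_2$. P1 chooses payments adaptively and observes episodes of P2's responses. Using few episodes, find $\hat x\ge0$ with $J(\hat x)\ge J^\star-\varepsilon$, with probability at least $1-\beta$.*

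Throughout, $\varepsilon,\beta\in(0,1)$ and $\iota=\log\frac{2dH(1+B)}{\varepsilon\beta}$.

**Remark 1.** We measure stationarity by the projected gradient $\rho(x)$. Its entry at $z$ is $\partial_zJ(x)$ if $x(z)>0$, and $\max\{\partial_zJ(x),0\}$ otherwise. The projection is necessary: for $h=c\|x\|_1$, the entries of $\nabla J$ sum to $-cd$ at every $x$.

## 3 Adaptive Incentive Design via Probing Payments

Our algorithms estimate $\vartheta$ and then optimize in the estimated model. The analysis rests on one observation. At a stationary payment, the marginal benefit of paying is at most the marginal cost, so $F$ is insensitive to estimation errors there.

Put $G(\theta)=\|\nabla F(\theta)\|_1$ and $\Psi=(F,\nabla F)$. We measure $\Psi$ in the $\ell_1$ norm.

**Proposition 1.** *For all $\theta,\zeta\in\mathbf R^d$ and $x\ge0$, with $m$ the occupancy of $\pi_\theta$:*

*(a) $G(\theta)\le2H^2$ and $G(\vartheta+x/\tau)\le2\tau(L+\|\rho(x)\|_1)$.*

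*(b) $\|D\Psi(\theta)[\zeta]\|_1\le65S^2H^4\min\{\|\zeta\|_m,\ G(\theta)\|\zeta\|_\infty\}$.*

**Corollary 1.** *Let $K=65S^3H^5$ and $\eta>0$.*

*(a) Suppose $p(s)\zeta(s,a)^2\le\eta$ for all $(s,a)$. Then $\sqrt G\le\sqrt{G(\theta)}+K\sqrt\eta$ on the segment from $\theta$ to $\theta+\zeta$, and*
$$\|\Psi(\theta+\zeta)-\Psi(\theta)\|_1\le K\sqrt{G(\theta)\eta}+K^2\eta.$$

*(b) If $p(s)|\zeta(s,a)|\le\eta$ for all $(s,a)$, then $\|\Psi(\theta+\zeta)-\Psi(\theta)\|_1\le K\eta$.*

*(c) If $\pi_\theta$ and $\pi_{\theta'}$ agree at all states with $p(s)\ge\eta$, then $\|\Psi(\theta')-\Psi(\theta)\|_1\le2K\eta$.*

*Proof.* See Appendix A.2 for both statements. ∎

Given an estimate $\hat\vartheta$, define $\hat J$ and $\hat\rho$ by replacing $\vartheta$ with $\hat\vartheta$. The *planning step* uses no episodes. It returns any $\hat x\ge0$ with

$$\hat J(\hat x)\ge\sup_{x\ge0}\hat J(x)-\varepsilon/2,\qquad \tau\|\hat\rho(\hat x)\|_1\le\min\{\lambda,\varepsilon/2\}. \tag{2}$$

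Call a payment $x$ *relevant* if $\min\{G(\vartheta+x/\tau),G(\hat\vartheta+x/\tau)\}\le4\lambda$.

**Lemma 1.** *A payment satisfying (2) exists. If $|J-\hat J|\le\varepsilon/4$ at all relevant payments, then $J(\hat x)\ge J^\star-\varepsilon$. If $\tau\|\nabla J-\nabla\hat J\|_1\le\varepsilon/4$ at all relevant payments, then the second condition in (2) alone gives $\tau\|\rho(\hat x)\|_1\le\varepsilon$.*

*Proof.* Since $J\le H$, the function $J(x)-t\|x\|_1$ has a maximizer $x_t\ge0$ for each $t>0$. It satisfies $\|\rho(x_t)\|_1\le dt$, and $J(x_t)\to J^\star$ as $t\to0$. The same argument for $\hat J$ proves existence.

By Proposition 1(a), $\hat x$ is relevant, and so is $x_t$ for small $t$. Hence $\sup\hat J\ge J^\star-\varepsilon/4$, and $J(\hat x)\ge\hat J(\hat x)-\varepsilon/4\ge J^\star-\varepsilon$. The last claim follows from the entrywise bound $|\rho-\hat\rho|\le|\nabla J-\nabla\hat J|$. ∎

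### 3.1 Learning the response: The case of arbitrary temperature

P1 can measure an advantage by paying P2 to follow a deterministic policy and bisecting on the price of one deviation. The next proposition shows that this is possible even for a policy that never visits the state in question.

**Proposition 2.** *Let $\sigma$ be a deterministic policy, let $p(s)>0$, and let $\kappa\in(0,1]$. Put $\ell=1+\lceil\log_2(1+32HB)\rceil$. With probability at least $1-\beta$, P1 can estimate $\Gamma^\sigma\vartheta(s,a)$ to within $\kappa$, using at most $(S+1)\ell$ payments and*
$$O\!\left(\frac{S^2H^4\,\ell\log(2S\ell/\beta)}{p(s)\kappa^2}\right)\ \text{episodes}.$$

*Proof.* See Appendix A.3. ∎

A state with $p(s)$ too small to be observed can still shift P2's log-odds elsewhere by about $p(s)R/\tau$. Algorithm 1 learns this influence indirectly, from the states that can be observed.

**Algorithm 1** Incentive design at any temperature

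1. Set $\eta=\min\{\varepsilon^2/\lambda,\varepsilon\}/(256K^2)$.
2. Form the linear functionals $f\mapsto\sqrt{p(s)}\,\Gamma^\sigma f(s,a)$, for all deterministic $\sigma$ and all $(s,a)$ with $p(s)\ge\eta$.
3. Choose among them a basis of their span with the largest absolute determinant.
4. Estimate each basis functional at $\vartheta$ to within $\sqrt\eta/d$, using Proposition 2 with failure probability $\beta/d$.
5. Choose any $\hat\vartheta$ that reproduces these estimates. Return $\hat x$ satisfying (2).

**Theorem 1.** *For every $\tau>0$, Algorithm 1 uses $O(S^2A\log(2+HR/\tau))$ payments and at most*
$$\mathrm{poly}\cdot\iota^2\left(\frac{\lambda}{\varepsilon^2}+\frac1\varepsilon\right)$$
*episodes. With probability at least $1-\beta$, its output satisfies both $J(\hat x)\ge J^\star-\varepsilon$ and $\tau\|\rho(\hat x)\|_1\le\varepsilon$.*

*Proof.* See Appendix A.4. ∎

In particular, $\tilde O(\mathrm{poly}/\varepsilon)$ episodes suffice for global optimality when $\tau\le\varepsilon/L$.

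### 3.2 Learning the response: The case of high accuracy

To get the sharp leading term, P1 steers P2 toward one policy that explores everything at once. Let $\bar m$ be an occupancy such that

$$\sum_{z=(s,a):\,p(s)>0}\frac{m(z)}{\bar m(z)}\le2d\quad\text{for every occupancy }m. \tag{3}$$

Appendix A.5 constructs one in polynomial time. It is the occupancy of the policy $\bar\pi(a|s)=\bar m(s,a)/\bar m(s)$, taken to be uniform where $p(s)=0$.

**Algorithm 2** Incentive design with the sharp leading term

1. For a large universal constant $C$, set
$$\eta=\frac{\varepsilon}{8K},\qquad \eta_0=\frac{\eta}{32dS^2H^4(1+B)},\qquad n=\left\lceil CdH\iota^2\left(\frac\lambda{\varepsilon^2}+\frac K\varepsilon\right)\right\rceil.$$
2. Fix a deterministic $\sigma$. Where $p(s)\ge\eta_0$, let $\vartheta_0(s,a)$ estimate $\Gamma^\sigma\vartheta(s,a)$ to within $1/(8SH^2)$, using Proposition 2 with failure probability $\beta/(2d)$. Set $\vartheta_0=0$ elsewhere.
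3. Post $y=\log\bar\pi-\vartheta_0$ for $n$ episodes.
4. Where $p(s)\ge\eta$, let $\hat\pi(\cdot|s)$ be the empirical distribution of the first $\lceil n\bar m(s)/8\rceil$ actions taken at $s$ in these episodes. Set $\hat\pi=\bar\pi$ elsewhere.
5. Put $\hat\vartheta=\log\hat\pi-y$ and return $\hat x$ satisfying (2). If $\hat\vartheta$ is undefined, return $0$.

**Theorem 2.** *Algorithm 2 uses $O(S^2A\log(2+HR/\tau))$ payments and at most*
$$O\!\left(\frac{SAH\lambda\,\iota^2}{\varepsilon^2}\right)+\mathrm{poly}\cdot\iota^2\,\frac{1+R/\tau}{\varepsilon}$$
*episodes. With probability at least $1-\beta$, $J(\hat x)\ge J^\star-\varepsilon$. If $n$ is multiplied by $K^2$, then also $\tau\|\rho(\hat x)\|_1\le\varepsilon$.*

*Proof.* See Appendix A.5. ∎

We can now compare directly with Theorem 2 of Ma et al. (2025).

**Corollary 2.** *Let $\varepsilon<\min\{L,1/\tau\}^2$. With probability at least $1-\beta$, P1 can find $\hat x$ with $\|\rho(\hat x)\|_2^2\le\varepsilon$ from $\tilde O(\mathrm{poly}\cdot L/(\tau\varepsilon))$ episodes and $O(S^2A\log(2+HR/\tau))$ payments. With $\tilde O(\mathrm{poly}\cdot R/(\tau^2\sqrt\varepsilon))$ further episodes, the computation is polynomial as well.*

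*Proof.* Apply Theorem 1, or the last claim of Theorem 2, at accuracy $\tau\sqrt\varepsilon$. Both $\lambda/(\tau^2\varepsilon)$ and $1/(\tau\sqrt\varepsilon)$ are at most $L/(\tau\varepsilon)$.

Steps 1–4 of Algorithm 2 take polynomial time. By Lemma 1, planning only has to reach $\|\hat\rho\|_1\le\sqrt\varepsilon/2$. We have $\hat J\le H$, and $\nabla\hat J$ is Lipschitz by Proposition 1. Projected gradient ascent on $\hat J$ therefore suffices (Beck, 2017, Chapter 10). Its number of steps is polynomial in $S,A,H,1/\tau,1/\varepsilon,h(0)$ and the smoothness constant of $h$. ∎

Since $\|\rho\|_1\le L+2H^2/\tau$ everywhere, a polynomially small $\beta$ gives the same rate in expectation.

## 4 Minimax lower bounds

We say that a task *requires* $N$ episodes if, for some choice of the data known to P1, no algorithm with a smaller budget succeeds with probability $3/4$ for all $\|\bar R_2\|_\infty\le R$. Below, $c_0>0$ is a small universal constant.

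The dependence on $\varepsilon$, $L$ and $\tau$ in Theorem 1 and Corollary 2 is optimal already for the $\ell_1$ cost used by Ma et al. (2025).

**Theorem 3.** *Let $S=A=2$, $h(x)=\frac L4\|x\|_1$, $L\tau\le c_0$ and $\tau\le c_0R$.*

*(a) If $\varepsilon\le c_0\min\{1,LR\}$, finding an $\varepsilon$-optimal payment requires $\Omega(L\tau/\varepsilon^2+1/\varepsilon)$ episodes.*

*(b) If $\varepsilon\le c_0L^2$, finding $\hat x$ with $\|\rho(\hat x)\|_2^2\le\varepsilon$ requires $\Omega(L/(\tau\varepsilon))$ episodes.*

Over the full class of costs, the leading term of Theorem 2 is optimal in every parameter.

**Theorem 4.** *Let $\gamma\ge1/2$, $S\ge H+3$ and $\varepsilon\le c_0\lambda\min\{1/H,R/\tau\}$. Finding an $\varepsilon$-optimal payment requires*
$$\Omega\!\left(\frac{SAH\lambda}{\varepsilon^2}+\min\left\{\frac{S^2A\lambda}{\varepsilon^2},\ \frac{SHR}{\tau\varepsilon}\right\}\right)\ \text{episodes}.$$

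The proofs are in Appendices A.6 and A.7.

For such $\gamma$ and $S$, and all sufficiently small $\varepsilon$, the minimax sample complexity is therefore
$$\tilde\Theta\big(SAH\min\{L\tau,H^2\}/\varepsilon^2\big).$$
The second term in Theorem 4 explains why two upper bounds are needed. With $\lambda=R=1$ and $\tau=\varepsilon/(SA)$, it equals $S^2A/\varepsilon^2$. Hence no bound $\tilde O(SAH\lambda/\varepsilon^2+\mathrm{poly}/\varepsilon)$ can hold at all temperatures.

## 5 Conclusion

A leader who may pay at every state-action pair can learn a globally optimal incentive at the minimax rate, and a more rational follower makes this statistically easier. The same approach gives the optimal rate for stationarity.

The results have limitations. Our algorithms use the transition kernel, which the setting of Ma et al. provides but their sampling algorithm does not need. The global guarantees bound episodes only: we give no efficient method for the first condition in (2) or for step 3 of Algorithm 1. The polynomial in Theorem 1 is large, and its optimal degree is open. We also do not treat unknown temperatures or payments restricted to a subset of pairs.

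## References

- K. Amin, N. Jiang, S. Singh. Repeated inverse reinforcement learning. *NeurIPS*, 2017.
- Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic J. Statistics*, 2010.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- H. Cao, S. Cohen, L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- S. Chen, M. Wang, Z. Yang. Actions speak what you want. arXiv:2307.14085, 2023.
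- R. Dadashi et al. The value function polytope in reinforcement learning. *ICML*, 2019.
- M. Gaur, N. Saxena, V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.
- V. J. Hotz, R. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 1993.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- S. Kusaka et al. Reward-estimated hypergradient for bilevel reinforcement learning with black-box follower. arXiv:2611.11998, 2026.
- G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
- H. Ma, S. Han, A. Hemida, C. Kamhoua, J. Fu. Adaptive incentive design for Markov decision processes with unknown rewards. *TMLR*, 2025.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequalities in Pure and Applied Mathematics*, 2003.
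- N. Saxena, M. Gaur, V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.
- A. Scheid et al. Incentivized learning in principal-agent bandit games. *ICML*, 2024.
- A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- V. Thoma, B. Pasztor, A. Krause, G. Ramponi, Y. Hu. Contextual bilevel reinforcement learning for incentive alignment. *NeurIPS*, 2024.
- S. Zeng, S. Bhatt, S. Ganesh, A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399, 2026.
- H. Zhang, D. Parkes, Y. Chen. Policy teaching through reward function learning. *EC*, 2009.
- W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium. arXiv:2612.04752, 2026.

## A Derivations and Proofs

We drop the superscript $\pi$ when the policy is clear.

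### A.1 Bounds on advantages

**Lemma 2.** *For every policy with occupancy $m$ and every reward $f$:*

*(a) $\|\Gamma f\|_m\le2SH\|f\|_m$.*

*(b) $p(s)|\Gamma f(s,a)|\le2H\sum_u p(u)\max_b|f(u,b)|$.*

*(c) $\sum_z m(z)\,\Gamma f(z)^2\le2H^2\|f\|_\infty^2$, for any initial distribution.*

*Proof.* (a) Let $q(s)$ be the probability of visiting $s$. Then $m(s)\le Hq(s)$. Also $q(s)\,V|f|(s)\le\|f\|_m$, by the Markov property at the first visit. Hence
$$\|\Gamma f\|_m\le2\sum_s m(s)\,V|f|(s)\le2SH\|f\|_m.$$

(b) Consider the policy that reaches $s$ with probability $p(s)$, plays $a$, and then follows $\pi$. Its expected total of $|f|$ is at least $p(s)\,Q|f|(s,a)$ and at most $H\sum_u p(u)\max_b|f(u,b)|$. Averaging over $a$ gives the same bound for $p(s)\,V|f|(s)$.

(c) Set $Vf=0$ after the episode stops. Then
$$\sum_t f(z_t)-Vf(s_0)=\sum_t\Gamma f(z_t)+\sum_t\big(f(z_t)+Vf(s_{t+1})-Qf(z_t)\big).$$
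Taken in time order, the summands on the right are martingale differences, so they are orthogonal. Thus $\mathbb E\sum_t\Gamma f(z_t)^2\le\|f\|_\infty^2\,\mathbb ET^2\le2H^2\|f\|_\infty^2$. ∎

### A.2 Proofs of Proposition 1 and Corollary 1

Fix $f$. Differentiating the Bellman equation of $\pi_\theta$ in a direction $v$ and using (1) gives

$$D(Vf)[v]=V(\Gamma v\,\Gamma f),\qquad D(\Gamma f)[v]=\Gamma(\Gamma v\,\Gamma f)-\Gamma v\,\Gamma f. \tag{4}$$

Put $\alpha_0=\Gamma R_1$, $\alpha_1=\Gamma\zeta$ and $\alpha_2=\Gamma v$, and note that $\|\alpha_0\|_\infty\le H$. By (4), $DF[\zeta]=\sum m\,\alpha_0\alpha_1$ and

$$D^2F[\zeta,v]=\sum m\,\big(\alpha_0\Gamma(\alpha_1\alpha_2)+\alpha_1\Gamma(\alpha_0\alpha_2)+\alpha_2\Gamma(\alpha_0\alpha_1)-2\alpha_0\alpha_1\alpha_2\big). \tag{5}$$

*Proof of Proposition 1.* (a) Cauchy–Schwarz and Lemma 2(c) give $|DF[\zeta]|\le2H^2\|\zeta\|_\infty$, so $G\le2H^2$.

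The entries of $\nabla F$ sum to zero, because constants do not change the policy. Thus $G$ is twice the sum of the positive entries. At $\vartheta+x/\tau$ we have $\nabla F=\tau(\nabla J+\nabla h)\le\tau(\rho+\nabla h)$ entrywise, which gives the second bound.

(b) Let $v_0$ be $\operatorname{sign}\alpha_0$ minus its mean under $\pi_\theta(\cdot|s)$ at each state. Then $\Gamma v_0=v_0$ and $\|v_0\|_\infty\le2$. Since $\alpha_0$ has mean zero at each state, $\|\alpha_0\|_m=DF[v_0]\le2G$.

By (5) and Lemma 2(a), for any ordering $(i,j,k)$ of $(0,1,2)$,
$$|D^2F[\zeta,v]|\le(2H+4SH+2)\,\|\alpha_i\|_m\|\alpha_j\|_\infty\|\alpha_k\|_\infty .$$
The coefficient is at most $8SH$. Let $\|v\|_\infty\le1$. Taking $i=1$ gives the bound $32S^2H^4\|\zeta\|_m$, and taking $i=0$ gives $64SH^3G\|\zeta\|_\infty$. It remains to add $|DF[\zeta]|\le\min\{2SH^2\|\zeta\|_m,\ G\|\zeta\|_\infty\}$. ∎

*Proof of Corollary 1.* (a) Split $\zeta$ into its restrictions $\zeta_s$ to single states. At every point of the segment,
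$$\min\{\|\zeta_s\|_m,\ G\|\zeta_s\|_\infty\}\le\sqrt{Hp(s)G}\,\|\zeta_s\|_\infty\le\sqrt{HG\eta}.$$
Hence $\|D\Psi[\zeta]\|_1\le K\sqrt{\bar G\eta}$, where $\bar G$ is the maximum of $G$ on the segment. Integrating gives $\bar G\le G(\theta)+K\sqrt{\bar G\eta}$, so $\sqrt{\bar G}\le\sqrt{G(\theta)}+K\sqrt\eta$. Both claims follow.

(b) Every occupancy satisfies $\|\zeta\|_m\le SH\eta$. Integrate Proposition 1(b).

(c) By (1), $\Psi$ depends on $\theta$ only through $\pi_\theta$. Integrate along $\theta_t=\log((1-t)\pi_\theta+t\pi_{\theta'})$. On this path,
$$\|\dot\theta_t\|_{m_t}=\sum_s m_t(s)\|\pi_{\theta'}(\cdot|s)-\pi_\theta(\cdot|s)\|_1\le2SH\eta.\qquad∎$$

### A.3 Proof of Proposition 2

**Step 1: a policy that visits the state.** Suppose $\sigma$ visits $s$ with probability $q>0$. Let $\alpha=\Gamma^\sigma\vartheta(s,a)\in[-2HB,2HB]$. Assume $a\ne\sigma(s)$, since otherwise $\alpha=0$.

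Post the vector $y$ that equals $0$ at all pairs $(u,\sigma(u))$, equals $w$ at $(s,a)$, and equals $-M$ at the remaining, *penalized*, pairs. Take
$$\xi=\frac{q\kappa}{32H},\qquad M=H(2B+|w|+\log A)+\log(A/\xi).$$

Let $\pi$ be P2's response and $g=\pi(a|s)$. All soft values lie in $[-HB,\ H(B+|w|+\log A)]$. So at each state $u$, the penalized actions have total probability at most $\xi\,\pi(\sigma(u)|u)$. It follows that $\log\pi(\sigma(u)|u)$ is within $\xi$ of $0$ for $u\ne s$, and within $\xi$ of $\log(1-g)$ for $u=s$.

For any $f$, the value $\Gamma^\sigma f(s,a)$ depends only on $f(s,a)$ and the entries $f(u,\sigma(u))$. Applying $\Gamma^\sigma$ to $\log\pi\equiv\vartheta+y$ therefore gives

$$|\alpha+w-\psi(g)|\le2H\xi\le\kappa/16,\qquad \psi(g)=\log g-c\log(1-g). \tag{6}$$

Here $c=-\Gamma^\sigma\mathbf 1_{(s,\sigma(s))}(s,a)$ is known to P1. It lies in $[0,H]$, because the expected number of visits to $s$ is largest when starting from $s$. Thus $\psi'\ge1$ on $(0,1)$, and $\psi'\le16H$ on $[1/8,7/8]$.

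An episode deviates from $\sigma$ before reaching $s$ with probability at most $H\xi$. It therefore visits $s$ with probability at least $q/2$. Record the first action at $s$ in each episode. By the Chernoff and Hoeffding bounds, $O(H^2\log(2/\beta')/(q\kappa^2))$ episodes give $|\hat g-g|\le\kappa/(32H)$ with probability at least $1-\beta'$.

Now maintain an interval containing $\alpha$, initially $[-2HB,2HB]$. In each round, let $b$ be its midpoint and use $w=\psi(1/2)-b$.

- If $\hat g\in[1/4,3/4]$, return $\psi(\hat g)-w$. By (6), the error is at most $\kappa/2+\kappa/16$.
- If $\hat g>3/4$, then $g>5/8$, and (6) gives $\alpha-b>1/16$. Keep the upper half.
- If $\hat g<1/4$, then likewise $\alpha-b<-1/16$. Keep the lower half.

Once the interval has length at most $1/8$, only the first case can occur. So $\ell$ rounds suffice.

**Step 2: an arbitrary policy.** Start from a deterministic policy $\nu$ that visits $s$ with probability $p(s)$. While some state $u$ has $\nu(u)\ne\sigma(u)$ and is visited by $\nu$ with probability less than $p(s)/(2S)$, reset $\nu(u)$ to $\sigma(u)$.

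A reset affects only episodes that visit $u$, so it lowers the probability of visiting $s$ by less than $p(s)/(2S)$. There are at most $S$ resets. The final $\nu$ therefore visits $s$, and every state where it differs from $\sigma$, with probability at least $p(s)/(2S)$.

Put $f=\Gamma^\nu\vartheta$. Since $f\equiv\vartheta$, we have $\Gamma^\sigma\vartheta(s,a)=\Gamma^\sigma f(s,a)$. This depends only on $f(s,a)$ and the entries $f(u,\sigma(u))$, and the latter vanish where $\nu(u)=\sigma(u)$.

At most $S+1$ entries remain, and Step 1 applies to each with the policy $\nu$ and $q\ge p(s)/(2S)$. Estimate each to within $\kappa/(2H)$, taking $\beta'=\beta/((S+1)\ell)$. The error in $\Gamma^\sigma f(s,a)$ is then at most $\kappa$, and summing the costs gives the claim. ∎

### A.4 Proof of Theorem 1

There are at most $d$ basis functionals, and each is measured with $\kappa=\sqrt{\eta/p(s)}/d\le1$. Proposition 2 gives the bound on payments. The number of episodes is
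$$O(d^3S^2H^4\iota^2/\eta)=O\big(S^{11}A^3H^{14}\iota^2(\lambda/\varepsilon^2+1/\varepsilon)\big).$$

Assume that all measurements succeed, and put $\delta=\hat\vartheta-\vartheta$. By Cramer's rule and maximality of the determinant, every functional in step 2 is a combination of the basis with coefficients in $[-1,1]$. So every deterministic policy $\pi$ satisfies

$$|\Gamma^\pi\delta(s,a)|\le\sqrt{\eta/p(s)}\quad\text{whenever }p(s)\ge\eta. \tag{7}$$

We extend (7) to stochastic $\pi$. The vector $V^\pi\delta$ solves $(I-\gamma P_\pi)V=\delta_\pi$. Row $u$ of this system is the $\pi(\cdot|u)$-average of the rows for single actions. Cramer's rule and multilinearity of determinants give $V^\pi\delta=\sum_\sigma w_\sigma V^\sigma\delta$, where the weights sum to one and
$$w_\sigma\propto\det(I-\gamma P_\sigma)\prod_u\pi(\sigma(u)|u).$$
These determinants are positive, since they never vanish for $\gamma\in[0,1)$ and equal $1$ at $\gamma=0$. Thus $\Gamma^\pi\delta$ is a convex combination of the $\Gamma^\sigma\delta$, and (7) holds for all policies.

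Let $x$ be relevant, $\theta=\vartheta+x/\tau$ and $\hat\theta=\theta+\delta$. The argument is symmetric in $\theta$ and $\hat\theta$, so assume $G(\theta)\le4\lambda$. Let $\zeta=\log\pi_{\hat\theta}-\log\pi_\theta$ at states with $p(s)\ge\eta$, and $\zeta=0$ elsewhere. Integrating (1) from $\theta$ to $\hat\theta$ and using (7) gives $p(s)\zeta(s,a)^2\le\eta$.

The vector $\log\pi_\theta+\zeta$ is the logarithm of a policy. By (1), that policy is $\pi_{\theta+\zeta}$, and it agrees with $\pi_{\hat\theta}$ wherever $p(s)\ge\eta$. Parts (a) and (c) of Corollary 1 now give
$$\|\Psi(\hat\theta)-\Psi(\theta)\|_1\le2K\sqrt{\lambda\eta}+K^2\eta+2K\eta\le\varepsilon/4.$$
Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 2

The sharp dependence on $H$ comes from the following bound.

**Lemma 3.** *For every $\theta$, every $f\in[0,1]^d$ and every integer $j\ge1$, with $m$ the occupancy of $\pi_\theta$,*
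$$\sum_z|\partial_zF(\theta)|\,f(z)\le3Hj\,\|f\|_m+5H^32^{-j/2}.$$

*Proof.* Let $M_t=\sum_{i\le t}\alpha_0(z_i)$. Since $\alpha_0$ has mean zero at each state,
$$DF[v]=\sum m\,\alpha_0\,Qv=\mathbb E\sum_t v(z_t)M_t.$$
The left side of the lemma is therefore at most $\mathbb E\sum_t f(z_t)|M_t|$.

The martingale $M$ has increments bounded by $H$. After any stopping time, its conditional remaining variance is at most $2H^2$, by Lemma 2(c). By Kolmogorov's inequality, it later moves by $2H$ or more with conditional probability at most $1/2$. At the first such time it has moved by less than $3H$.

Iterating shows that $\max_t|M_t|\ge3Hj$ has probability at most $2^{-j}$. On this event, use $\sum_t|M_t|\le HT^2$, Cauchy–Schwarz and $\mathbb ET^4\le24H^4$. Its complement contributes at most $3Hj\|f\|_m$. ∎

**Step 1: the design.** Consider only pairs with $p(s)>0$. Start with $\bar m$ equal to the average of the occupancies that maximize each $m(z)$. While some $m$ violates (3), which can be checked by solving an MDP, replace $\bar m$ by $(2d\,\bar m+m)/(2d+1)$.

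Each replacement raises $\sum_z\log\bar m(z)$ by at least $\log2-1/2$. The total increase is at most $d\log d$, so the process stops after $O(d\log d)$ replacements. Some policy has $m(s,a)\ge p(s)$, so (3) also gives $\bar m(s,a)\ge p(s)/(2d)$.

**Step 2: P2 follows the design.** Step 2 of the algorithm costs $\mathrm{poly}\cdot\iota^2(1+B)/\varepsilon$ episodes. Adding $n$ gives the stated total, and Proposition 2 bounds the number of payments. Assume that these measurements succeed.

Then $\vartheta+y\equiv\log\bar\pi+\delta_1+\delta_2$, where $\|\delta_1\|_\infty\le1/(8SH^2)$ and $\|\delta_2\|_\infty\le2HB$. The vector $\delta_2$ is supported on states with $p(s)<\eta_0$. Let $\pi^\circ$ be P2's response and $m^\circ$ its occupancy. By (1) and Lemma 2(b),

$$p(s)\,\Big|\log\frac{\pi^\circ(a|s)}{\bar\pi(a|s)}\Big|\le\frac{p(s)}2+4SH^2B\eta_0\le\frac{p(s)+\eta}2. \tag{8}$$

Along the path $\log\bar\pi+t(\delta_1+\delta_2)$, apply (4) with $f=\mathbf 1_z$ and use Lemma 2(a). This gives
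$$|\dot m(z)|\le4SH^2\|\delta_1\|_\infty\,m(z)+2SH^2\|\delta_2\|_m\le\frac{m(z)}2+4S^2H^4B\eta_0 .$$
Hence $m^\circ(z)\ge\bar m(z)/2-\eta/(8d)$. When $p(s)\ge\eta$, this is at least $\bar m(z)/4$.

**Step 3: estimation.** Fix $s$ with $p(s)\ge\eta$. The number of visits to $s$ in one episode has mean $m^\circ(s)$ and second moment at most $2Hm^\circ(s)$. Independent nonnegative variables satisfy (Maurer, 2003)
$$\Pr\Big(\sum X_i\le\sum\mathbb EX_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EX_i^2}\Big).$$
So $s$ is visited at least $nm^\circ(s)/2\ge n\bar m(s)/8$ times, except with probability $\exp(-nm^\circ(s)/(16H))$.

The successive actions at $s$ can be drawn in advance, independently from $\pi^\circ(\cdot|s)$. By (8), the expected count of $a$ among the first $\lceil n\bar m(s)/8\rceil$ is at least $n\bar m(s,a)/(8e)$.

Since $n\ge CdH\iota^2/(8\eta)$, the multiplicative Chernoff bound and a union bound apply. With probability at least $1-\beta/2$, for a universal constant $C_1$,
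$$\Big(\log\frac{\hat\pi(a|s)}{\pi^\circ(a|s)}\Big)^2\le\frac{C_1\iota}{n\bar m(s,a)}\le1\quad\text{whenever }p(s)\ge\eta.$$

By (1), $\hat\vartheta-\vartheta\equiv\log\hat\pi-\log\pi^\circ$. Write the right side as $\zeta+\zeta'$, where $\zeta$ is supported on states with $p(s)\ge\eta$ and $\zeta'$ on the others. Put $\eta_1=2C_1d\iota/n$. By (3) and (8), for every pair and every occupancy $m$,

$$p(s)\zeta(s,a)^2\le\eta_1,\qquad \|\zeta^2\|_m\le\eta_1,\qquad p(s)|\zeta'(s,a)|\le\eta. \tag{9}$$

**Step 4: the value error.** Let $x$ be relevant, $\theta=\vartheta+x/\tau$ and $\hat\theta=\hat\vartheta+x/\tau$. The bounds (9) do not depend on signs, so by symmetry assume $G(\theta)\le4\lambda$.

On the segment from $\theta$ to $\theta+\zeta$, Corollary 1(a) gives $\sqrt G\le2\sqrt\lambda+K\sqrt{\eta_1}$. Apply Lemma 3 with $f=\zeta^2$, choosing $j=O(\iota)$ so that its last term is at most $1/n$. By Cauchy–Schwarz, along the whole segment,
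$$|DF[\zeta]|\le\sqrt G\,\Big(\sum_z|\partial_zF|\,\zeta(z)^2\Big)^{1/2}=O\Big(\sqrt{\lambda H\iota\,\eta_1}+K\eta_1\sqrt{H\iota}\Big).$$
For large $C$, this is at most $\varepsilon/8$. By Corollary 1(b), adding $\zeta'$ changes $\Psi$ by at most $K\eta=\varepsilon/8$. Thus $|J(x)-\hat J(x)|\le\varepsilon/4$.

If $n$ is multiplied by $K^2$, Corollary 1 also gives
$$\|\Psi(\hat\theta)-\Psi(\theta)\|_1\le2K\sqrt{\lambda\eta_1}+K^2\eta_1+K\eta\le\varepsilon/4.$$
Lemma 1 yields both claims. ∎

### A.6 Proof of Theorem 3

Write $\operatorname{sig}(v)=1/(1+e^{-v})$ and $c=L/4$. The episode starts at a state $s$ with probability $q$, and otherwise in a sink. Both actions at $s$ lead to the sink. P1 earns $1$ at $(s,1)$, P2 earns $\tau u$ there, and all other rewards are zero. With $y=(x(s,1)-x(s,2))/\tau$,
$$J(x)=q\operatorname{sig}(u+y)-c\|x\|_1 .$$

Suppose no payment is acceptable for both $u$ and $u'$. A successful algorithm with $N$ episodes then makes the two laws of the transcript differ by at least $1/2$ in total variation.

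Two Bernoulli laws whose log-odds differ by $t$ have KL divergence at most $t^2/8$. So the chain rule and Pinsker's inequality give the first bound below. The second holds because the transcripts have the same law unless $s$ is visited.

$$N\ge\frac4{q(u-u')^2},\qquad N\ge\frac1{2q}. \tag{10}$$

Put $\varphi(v)=8\operatorname{sig}(v)-v$ and $v^\star=\log(3+2\sqrt2)$. The function $\varphi$ increases on $[-v^\star,v^\star]$ and decreases elsewhere, with $\varphi'\le-1/2$ on $(-\infty,-3]$. Since $\varphi(-5)<\varphi(v^\star)\approx5.066<\varphi(-6)$, some $v_0\in(-6,-5)$ has $\varphi(v_0)=\varphi(v^\star)$. In each case below, a small $c_0$ ensures $q\le1$ and $\tau|u|\le R$.

**Part (a), when $\varepsilon\le c\tau/6$.** Take $q=8c\tau$, $\Delta=3\varepsilon/(c\tau)\le1/2$ and $u=v_0\pm\Delta$. Then
$$J(x)\le c\tau\big(u+\varphi(u+\max\{y,0\})\big),\qquad J^\star=c\tau\big(u+\max_{v\ge u}\varphi(v)\big).$$
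If $y\ge1$, the loss at $u=v_0-\Delta$ is at least $c\tau\Delta/2>\varepsilon$. If $y<1$, the same holds at $u=v_0+\Delta$. So (10) gives $N\ge c\tau/(72\varepsilon^2)$, which is also $\Omega(1/\varepsilon)$ in this range.

**Part (a), when $\varepsilon>c\tau/6$.** Take $b=18\varepsilon/c\ge3\tau$, $q=8cb=144\varepsilon$ and $u=\pm b/\tau$. Note that $\operatorname{sig}(3)\ge15/16$.

- For $u=b/\tau$, paying nothing earns at least $7.5cb$. Any $x$ with $\|x\|_1\ge b$ earns at most $7cb$.
- For $u=-b/\tau$, paying $2b$ at $(s,1)$ earns at least $5.5cb$. Any $x$ with $\|x\|_1<b$ earns at most $4cb$.

Since $cb/2>\varepsilon$, (10) gives $N\ge1/(288\varepsilon)$. This is also $\Omega(L\tau/\varepsilon^2)$ in this range.

**Part (b).** Take $q=8c\tau$ and $u\in\{0,\ 9\sqrt\varepsilon/c\}\subset[0,1]$. Suppose $\|\rho(x)\|_2^2\le\varepsilon$.

Since $\partial_{(s,2)}J\le-c$, we must have $x(s,2)=0$. Next, $\partial_{(s,1)}J=c\varphi'(u+y)$, and $\varphi'\ge1/2$ on $[0,1]$. Hence $y>0$ and $|\varphi'(u+y)|\le\sqrt\varepsilon/c$.

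On the interval $\{v\ge0:|\varphi'(v)|\le1/2\}$, we have $|\varphi''|=8\operatorname{sig}'\sqrt{1-4\operatorname{sig}'}\ge1/4$. Therefore $|u+y-v^\star|\le4\sqrt\varepsilon/c$. This cannot hold for both values of $u$, so (10) gives $N\ge c/(162\tau\varepsilon)$. ∎

### A.7 Proof of Theorem 4

**The instances.** There is a gate state, $k=S-3$ work states $u_1,\dots,u_k$, and two absorbing states called good and bad. P1 earns $1$ per step in the good state and nothing elsewhere. For a parameter $\chi\in(0,1]$, the dynamics are as follows.

- The episode starts at the gate with probability $q=\lambda/H^2$, and otherwise in the bad state.
- At the gate, action 1 leads to the good state. Every other action leads to a uniformly random work state with probability $\chi$, and otherwise to the bad state.
- At a work state, every action leads to a uniformly random work state with probability $\gamma$, and otherwise to the bad state.

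After a gate action other than 1, the expected number of steps an episode spends in work states is $W=\chi\gamma/(1-\gamma^2)\ge\chi H/3$.

For $\omega\in\{1,\dots,A\}^k$, let P2's reward be $-\tau\Delta$ at each pair $(u_i,\omega_i)$ and zero elsewhere. We will choose $\chi$ and $\Delta$ so that $W\Delta$ equals
$$w=\frac{40\varepsilon}{q\gamma H}\le\frac{80\varepsilon H}\lambda\le1 .$$

P1's value is $q\gamma H$ times the probability of action 1 at the gate. Let $\Lambda(x)$ be the log-odds of that action when P2's own reward is zero. Define the cost
$$h(x)=q\gamma H\operatorname{sig}(\Lambda(x)).$$
The function $\Lambda$ is $(2H/\tau)$-Lipschitz in $\ell_\infty$, so $\|\nabla h\|_1\le qH^2/(2\tau)\le L$. Also $h(x)=F(x/\tau)$, so $\nabla h$ is Lipschitz by Proposition 1.

**An optimal payment identifies $\omega$.** Let $\pi_i$ be the softmax of $x(u_i,\cdot)/\tau$. P2's penalty lowers the log-sum-exp of the normalized rewards at $u_i$ by
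$$b_i=-\log\big(1-\pi_i(\omega_i)(1-e^{-\Delta})\big).$$
By convexity, $\pi_i(\omega_i)(1-e^{-\Delta})\le b_i\le\pi_i(\omega_i)\Delta$. Since $\operatorname{sig}'\le1/4$,
$$J(x)=q\gamma H\Big[\operatorname{sig}\Big(\Lambda+\frac Wk\sum_ib_i\Big)-\operatorname{sig}(\Lambda)\Big]\le\frac{10\varepsilon}k\sum_i\pi_i(\omega_i).$$
Letting each $\pi_i(\omega_i)\to1$, with gate payments that keep $\Lambda=-w/2$, shows that $J^\star\ge q\gamma H\tanh(w/4)\ge9.7\varepsilon$.

The output of a successful algorithm thus satisfies $\mathbb E\frac1k\sum_i\pi_i(\omega_i)\ge\frac34\cdot0.87>0.65$. Averaging over $\omega$, we can fix $i$ and the other coordinates of $\omega$ so that
$$\frac1A\sum_a\mathbb E_a\pi_i(a)>0.65.$$
Here $\mathbb P_a$ is the law of the transcript when $\omega_i=a$. Let $\mathbb P_0$ be its law with no penalty at $u_i$. Since $\frac1A\sum_a\mathbb E_0\pi_i(a)=1/A\le1/2$,

$$\frac1A\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\ge0.15. \tag{11}$$

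**Information per episode.** Under any payment, the responses for $\mathbb P_0$ and $\mathbb P_a$ differ in only two places.

- At the gate, the log-odds of action 1 shift by at most $w\pi_i(a)/k$, and the relative probabilities of the other actions are unchanged. This contributes at most $qw^2\pi_i(a)/(8k^2)$ to the KL divergence.
- At $u_i$, each visit contributes $\pi_i(a)\Delta-b_i\le\pi_i(a)\Delta^2/2$. The expected number of visits is at most $qW/k$.

**First term.** Take $\chi=1$. Then $\Delta=w/W\le240\varepsilon/\lambda\le R/\tau$, so the rewards are admissible. Using $W\ge H/3$ and $k\ge H$,
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le Nqw^2\Big(\frac1{8k^2}+\frac1{2kW}\Big)\le\frac{2Nqw^2}{kH}.$$
Since $qw^2\le6400\varepsilon^2/\lambda$, Pinsker's inequality and (11) give $N=\Omega(kAH\lambda/\varepsilon^2)$.

**Second term.** Take $\Delta=R/\tau$, and decrease $\chi$ until $W=w\tau/R$. Stop the whole experiment at the first arrival at $u_i$.

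The total variation between the full transcripts is at most that between the stopped transcripts plus the $\mathbb P_0$-probability of stopping. That probability is at most $NqW/k$. Only the gate contributes to the divergence between the stopped transcripts. Hence (11) gives
$$0.15\le\frac{NqW}k+\sqrt{\frac{Nqw^2}{16Ak^2}}.$$
Since $qW\le80\varepsilon\tau/(HR)$, we obtain
$$N=\Omega\Big(\min\Big\{\frac{kHR}{\tau\varepsilon},\ \frac{k^2A\lambda}{\varepsilon^2}\Big\}\Big).$$
Finally, $k\ge2S/5$, and the harder of the two instances gives the theorem. ∎
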